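# Langevin Data Augmentation Generalizes at the Manifold Dimension: Sharp Rademacher Bounds without Retentiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin data augmentation (LangDAug) trains a model on the iterates of a Langevin chain started at the data. For generalized linear models (GLMs), Tiwary, Bhattacharyya and Prathosh bound the Rademacher complexity of the induced class by a multiple of $\sqrt{\operatorname{rank}(\Sigma_x)/k}$, where $k$ is the sample size. They assume retentiveness and bounded parameters. The rank, however, equals the ambient dimension whenever the data have a density. We replace it by the dimension $m$ of the data manifold and remove both assumptions, for centered data with Cheeger constant $h>0$. For logistic regression at regularization level $\gamma$, we show that the worst-case complexity has exact order $\sqrt{\frac{e^G-1}{1+G}\cdot\frac mk}$, where $G=\gamma/(2h^2)$ and $k\ge e^G/(1+G)$. For symmetric data the order is $(\sqrt G+G)\sqrt{m/k}$. We also dispense with the one-step Taylor approximation. For any number of steps and any smooth energy, the augmented logistic risk is estimated with relative error $O(\sqrt{m/k})$, uniformly over all affine predictors.

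## 1. Introduction

Data augmentation is a common remedy for the poor transfer of empirical risk minimizers between domains. LangDAug (Tiwary et al., 2025) learns an energy for each ordered pair of source domains, runs Langevin dynamics from each training input, and trains on the iterates with the original labels.

Its theoretical support is a capacity bound. For GLMs, a second-order expansion of one Langevin step gives a regularizer with sublevel sets $\mathcal W_\gamma$. Theorem 4.3 of Tiwary et al. states that

$$
\operatorname{Rad}(\mathcal W_\gamma)\le\Big[\Big(\frac\gamma\rho\Big)^{1/2}\vee\Big(\frac{\gamma}{\rho\sigma_{\min}}\Big)^{1/4}\Big]\sqrt{\frac{\operatorname{rank}(\Sigma_x)}k},\tag{1}
$$

where $\sigma_{\min}$ is the least singular value of $\Sigma_x=\mathbb E[xx^T]$. The hypotheses are $\rho$-retentiveness and bounds on the parameters, the singular values and the Fisher information.

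This bound is interpreted as adaptation to the intrinsic dimension, but three obstacles stand in the way. First, the regularizer is defined through a density on $\mathbb R^d$, and a density forces $\operatorname{rank}(\Sigma_x)=d$. Second, retentiveness postulates a lower bound on the average curvature of the loss. For logistic regression this curvature tends to zero along every ray, so (1) gives no control unless the parameters are already bounded. Third, the algorithm takes many steps of finite size with a learned energy, which the expansion does not describe.

We address all three through the isoperimetry of the data. Our contributions are as follows.

1. For every GLM we prove a $\sqrt{m/k}$ bound, where $m$ is the dimension of the possibly curved data manifold. It involves no retentiveness constant, parameter bound, Fisher information or least singular value (Thm. 4.2).
2. For logistic regression we determine the worst-case complexity up to absolute constants, jointly in $\gamma,h,m,k$ (Thm. 4.3).
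3. We prove a $\sqrt{m/k}$ generalization bound for the exact multi-step objective. It holds for all weights and intercepts at once and needs no centering (Thm. 4.5).

## 2. Related Works

### 2.1. Capacity Control by Augmentation

The reading of input noise as a second-order penalty is due to Bishop (1995), and was developed for GLMs by Wager et al. (2013). Arora et al. (2021) bound the Rademacher complexity of classes induced by dropout under a retentiveness condition. Zhang et al. (2021) adapt this to Mixup and obtain a rank bound. Tiwary et al. (2025), the closest work, carry that argument over to LangDAug. We study their class, but derive the curvature lower bound from the regularizer itself.

Nakakita (2024) proves dimension-free uniform concentration for logistic regression over bounded parameter sets. Relative-error approximation over all parameters is studied for coresets. There one either assumes a data-complexity condition and compares the loss with a ReLU (Munteanu et al., 2018), or adds an explicit norm penalty (Alishahi et al., 2026). Thm. 4.5 also reduces to ReLUs, but the Langevin noise takes the place of the penalty.

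### 2.2. Isoperimetric Methods

Bubeck and Sellke (2021) use isoperimetry to control predictors whose Lipschitz constant is given. Here it is used to bound the Lipschitz constant. We borrow three classical ideas: Cheeger's (1970) passage from isoperimetry to a spectral gap, testing a spectral gap on coordinate functions (Reilly, 1977), and the one-dimensional description and tensorization of Cheeger constants (Bobkov and Houdré, 1997).

## 3. Proposed Framework

### 3.1. Problem Setup

Let $\mathcal D=\{(x_i,y_i)\}_{i=1}^k$ be i.i.d. copies of $(x,y)$, with $x\in\mathbb R^d$ and $\mathbb E\|x\|^2<\infty$. The GLM loss is $\ell(u,y)=A(u)-yu$, where $A\in C^2(\mathbb R)$ and $A''>0$. Logistic regression has $A(u)=\log(1+e^u)$ and $y\in\{0,1\}$.

When $x$ has density $p_x$, the regularizer of Tiwary et al. is the left side of

$$
\theta^T\mathbb E\big[A''(\theta^Tx)\theta-A'(\theta^Tx)\nabla\log p_x(x)\big]=2\|\theta\|^2\,\mathbb EA''(\theta^Tx).\tag{2}
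$$

The equality is Stein's identity (Prop. 4.1). The right side also makes sense for data lying exactly on a manifold, so we set

$$
\mathcal W_\gamma=\{\theta\in\mathbb R^d:\ 2\|\theta\|^2\,\mathbb EA''(\theta^Tx)\le\gamma\},\qquad
\operatorname{Rad}(\mathcal W)=\mathbb E\sup_{\theta\in\mathcal W}\frac1k\sum_{i=1}^k\xi_i\theta^Tx_i .
$$

The $\xi_i$ are independent uniform signs. As in the proof of (1), the expectation includes the sample.

### 3.2. Intrinsic Dimension

**Definition 3.1.** Let $m\ge1$ and $h>0$. We call $x$ *$(m,h)$-regular* if there is a random symmetric matrix $\Pi$, jointly distributed with $x$, such that $0\preceq\Pi\preceq I$, $\operatorname{tr}\Pi^2\le m$, and

$$
h\inf_{c\in\mathbb R}\mathbb E|g(x)-c|\le\mathbb E\|\Pi\nabla g(x)\|\quad\text{for all Lipschitz }g\in C^1(\mathbb R^d).\tag{3}
$$

On an $m$-dimensional submanifold, take $\Pi$ to be the tangent projector. The best $h$ in (3) is then the Cheeger constant of the distribution. It is positive, for instance, when the manifold is compact and connected and the density is bounded above and below. Neither $m$ nor $h$ depends on the choice of isometric embedding. Section 5 gives further examples, including full-rank densities.

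### 3.3. Multi-Step Langevin Augmentation

Fix an energy $E\in C^2(\mathbb R^d)$, independent of $\mathcal D$, with $\|\nabla^2E\|_{\rm op}\le\lambda$. It need not be convex or related to the law of $x$. The augmentation chain is

$$
x^0=x,\qquad x^{j+1}=x^j-\tfrac{\beta^2}2\nabla E(x^j)+\beta\varepsilon_j,\qquad 0\le j<K,
$$

with independent $\varepsilon_j\sim\mathcal N(0,I)$. Define

$$
\Lambda=\Big(1\vee\sup_z\big\|I-\tfrac{\beta^2}2\nabla^2E(z)\big\|_{\rm op}\Big)^K\le e^{\lambda K\beta^2/2},\qquad
\tau=\min\Big\{K\beta^2,\frac1{2\lambda}\Big\}.
$$

If $E$ is convex and $\lambda\beta^2\le4$, then $\Lambda=1$.

This chain needs a separate analysis even when $\beta$ is small. The regularizer (2) omits a label-dependent term and is derived with drift along $-\nabla\log p_x$. With the sampling drift along $+\nabla\log p_x$, its two terms would cancel.

## 4. Theoretical Analysis

**Analysis Overview**: We first sharpen (1) under its own hypotheses (Prop. 4.1). We then replace the rank by the manifold dimension (Thm. 4.2), find the exact order for logistic regression (Thm. 4.3), and bound the generalization gap (Cor. 4.4). Finally we treat the exact multi-step objective (Thm. 4.5). Proofs are in Appendix A.

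**Notations**: The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to such constants. Put $G=\gamma/(2h^2)$. For a predictor $f$, let

$$
\mathcal L^{\rm std}(f,\mathcal D)=\frac1k\sum_i\ell(f(x_i),y_i),\qquad
\mathcal L^{\rm aug}(f,\mathcal D)=\frac1k\sum_i\mathbb E_\varepsilon\,\ell(f(x_i^K),y_i).
$$

Their expectations are $\mathcal L(f)$ and $\mathcal L^{\rm aug}(f)$. We identify $\theta$ with $x\mapsto\theta^Tx$. For $\delta\in(0,1)$, put $p_\delta=\lceil\log(8/\delta)\rceil$.

The retentiveness condition used in the proof of (1) implies

$$
\mathbb EA''(\theta^Tx)\ge\rho\min\{1,\theta^T\Sigma_x\theta\}\quad\text{on the parameter set }\Theta.\tag{4}
$$

**Proposition 4.1.** *Identity (2) holds if $p_x$ is weakly differentiable on $\mathbb R^d$ and $\mathbb E[|A'(\theta^Tx)|(1+\|\nabla\log p_x(x)\|)]<\infty$. Under (4) alone,*

$$
\operatorname{Rad}(\mathcal W_\gamma\cap\Theta)\le\sqrt{\frac{\gamma\operatorname{tr}\Sigma_x}{2\rho_*k}},\qquad
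\rho_*=\min\Big\{\rho,\ \tfrac34\min_{|u|\le2}A''(u)\Big\}.
$$

The trace already occurs in the proof of (1), so the gain here is the removal of $\sigma_{\min}$. To remove (4) as well, we show that the regularizer dominates a coercive convex function of $\theta$. Let

$$
B_A(u)=A(u)-A(0)-A'(0)u,\qquad \rho_A(G)=\tfrac12\min\{A''(u):B_A(u)\le2G\}.
$$

The minimum is over a compact interval, so $\rho_A(G)>0$. It depends only on $A$ and $G$.

**Theorem 4.2.** *Let $x$ be $(m,h)$-regular.*

*(a) If $\mathbb Ex=0$, then*

$$
\operatorname{Rad}(\mathcal W_\gamma)\le2\sqrt{\frac{G}{\rho_A(G)}}\sqrt{\frac mk}.
$$

*If $A''$ is convex, as in least-squares and Poisson regression, $\rho_A(G)$ can be replaced by $A''(0)$.*

*(b) Suppose instead that every closed half-space containing the origin has probability at least $\alpha>0$. With $Q=G/(\alpha\min_{|u|\le1}A''(u))$,*

$$
\operatorname{Rad}(\mathcal W_\gamma)\le(2\sqrt Q+Q)\sqrt{\frac{m+1/\alpha}k}.
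$$

For symmetric data, (b) applies with $\alpha=1/2$ and grows linearly in $G$. For logistic regression, (a) grows exponentially. The next theorem shows that both behaviors occur, and gives the exact worst case.

**Theorem 4.3.** *Consider logistic regression. Let $m\ge1$ be an integer, $h,\gamma>0$, and $k\ge e^G/(1+G)$. Then*

$$
\sup\ \operatorname{Rad}(\mathcal W_\gamma)\ \asymp\ \sqrt{\frac{e^G-1}{1+G}\cdot\frac mk},\tag{5}
$$

*where the supremum is over all $d$ and all centered $(m,h)$-regular distributions on $\mathbb R^d$. For every $k\ge1$, this supremum is at most $C\sqrt{(e^G-1)m/k}$, and the supremum over symmetric distributions is $\asymp(\sqrt G+G)\sqrt{m/k}$.*

The resulting generalization bound needs neither bounded inputs nor a bounded parameter set.

**Corollary 4.4.** *Let $x$ be centered and $(m,h)$-regular, let every $\ell(\cdot,y)$ be $L_\ell$-Lipschitz, and let $k\ge p_\delta^3$. With probability at least $1-\delta$,*

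$$
\sup_{\theta\in\mathcal W_\gamma}|\mathcal L(\theta)-\mathcal L^{\rm std}(\theta,\mathcal D)|\le CL_\ell\sqrt{\frac G{\rho_A(G)}}\sqrt{\frac{m+p_\delta}k}.
$$

*For logistic regression, $G/\rho_A(G)$ can be replaced by $e^G-1$.*

We now turn to the chain of Section 3.3. No constraint is placed on the predictor.

**Theorem 4.5.** *Consider logistic regression. Let $x$ be $(m,h)$-regular, and let each label have probability at least $\pi_0>0$. For $K\ge1$, $\beta>0$ and $k\ge p_\delta^3$, put*

$$
\epsilon=\frac C{\pi_0^2}\Big(1+\frac{\Lambda^2}{h^2\tau}\Big)\sqrt{\frac{m+p_\delta}k}.
$$

*With probability at least $1-\delta$, every $f(x)=\theta^Tx+b$ satisfies*

$$
|\mathcal L^{\rm aug}(f,\mathcal D)-\mathcal L^{\rm aug}(f)|\le\epsilon\,\mathcal L^{\rm aug}(f)\tag{6}
$$

*and, if $\epsilon\le1/2$,*

$$
\mathcal L(f)\le\mathcal L^{\rm std}(f,\mathcal D)+4\epsilon\big(\mathcal L^{\rm std}(f,\mathcal D)+\mathcal L^{\rm aug}(f,\mathcal D)\big).\tag{7}
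$$

The bracket in (7) is the training objective on original and Langevin samples. It is at most $2\log2$ for any predictor that trains as well as $f=0$, so every such predictor has gap at most $6\epsilon$. The ambient dimension is absent although the chain injects noise in all $d$ directions. The bound also stays finite as $\beta\to0$ with $K\beta^2$ fixed.

## 5. Examples

**Decoders.** The Gaussian inequality of Pisier (1986) states that $\mathbb E|g(z)-\mathbb Eg(z)|\le\sqrt{\pi/2}\,\mathbb E\|\nabla g(z)\|$ for standard normal $z$ in any dimension. Let $x=\phi(z)$, where $z\sim\mathcal N(0,I_m)$ and $\phi$ is $C^1$ and $L$-Lipschitz. Then $x$ is $(m,\sqrt{2/\pi}/L)$-regular, with $\Pi=(D\phi\,D\phi^T)^{1/2}/L$.

**Thickened manifolds.** Let $x$ be $(m,h)$-regular and $x'=x+\sigma\varepsilon$, with $\varepsilon$ independent standard normal and $a=\sigma h\sqrt{\pi/2}\le1$. Apply the Gaussian inequality in $\varepsilon$, and apply (3) to $\mathbb E_\varepsilon g(\cdot+\sigma\varepsilon)$. This gives

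$$
h\inf_c\mathbb E|g(x')-c|\le\mathbb E\big[\|\Pi\nabla g(x')\|+a\|\nabla g(x')\|\big]\le2\,\mathbb E\|\Pi'\nabla g(x')\|,
$$

where $\Pi'=((\Pi^2+a^2I)/2)^{1/2}$. Hence $x'$ is $(m+\sigma^2h^2d,\,h/2)$-regular. It has a smooth density and finite Fisher information. For $\sigma^2h^2d\le m$, our bounds scale as $\sqrt{m/k}$, whereas (1) contains $\sqrt{d/k}$.

**Several source domains.** Consider any mixture of centered $(m,h)$-regular domains. A parameter in the mixture's class $\mathcal W_\gamma$ lies in the class of at least one component, and $\operatorname{tr}\Sigma_x$ is the weighted average of the component traces. The proofs of Thm. 4.2(a) and of the bound $C\sqrt{(e^G-1)m/k}$ use only a radius and this trace. Both therefore hold for the mixture, regardless of the number of domains.

**The geometric constant cannot be omitted.** Let $x=\sqrt2(\cos jz,\sin jz)_{j\le d/2}$, with $d$ even and $z$ uniform on $[0,2\pi]$. This is a curve with $\Sigma_x=I$ and $\|x\|^2=d$. For least squares, (4) holds with $\rho=1$ and $\mathcal W_\gamma$ is a ball of radius $\sqrt{\gamma/2}$. Thus $\operatorname{Rad}(\mathcal W_\gamma)\asymp\sqrt{\gamma d/k}$ although $m=1$.

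**A condition on the origin cannot be omitted.** For $x=(1,z)$ with $z$ standard normal, the logistic class contains $(t,0)$ for all large $t$. Its complexity is infinite.

## 6. Conclusion

For centered data with a positive Cheeger constant, the Langevin regularizer controls the capacity of a GLM at the manifold dimension, with no retentiveness or parameter bound. For logistic regression we determined the worst-case order and obtained the same $\sqrt{m/k}$ dependence for the exact multi-step objective.

**Limitations**: Regularity and retentiveness are different hypotheses, and under the latter alone we prove only Prop. 4.1. The exponential lower bound uses a polyhedral complex, not a smooth manifold. In Thm. 4.5 the noise is averaged exactly, as in the analysis of Tiwary et al., and the energy is independent of the sample. We do not claim that its dependence on $\pi_0,\Lambda,\tau$ is optimal. Deep networks and arbitrary unseen domains are not covered.

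## A. Proof of Theoretical Results

Write $S=k^{-1/2}\sum_i\xi_ix_i$. Since $\mathbb E\|S\|^2=\operatorname{tr}\Sigma_x$,

$$
\sqrt k\operatorname{Rad}(\mathcal W)=\mathbb E\sup_{\theta\in\mathcal W}\theta^TS\le\sup_{\theta\in\mathcal W}\|\theta\|\sqrt{\operatorname{tr}\Sigma_x}.\tag{8}
$$

### A.1. Proof of Proposition 4.1

Let $\chi$ be a smooth, compactly supported, radially nonincreasing function equal to one near the origin. Put $\chi_R=\chi(\cdot/R)$. Integration by parts gives

$$
-\mathbb E[\chi_RA'(\theta^Tx)\theta^T\nabla\log p_x]=\|\theta\|^2\mathbb E[\chi_RA''(\theta^Tx)]+\mathbb E[A'(\theta^Tx)\theta^T\nabla\chi_R].
$$

The last term is $O(1/R)$. Dominated convergence on the left and monotone convergence on the right give (2).

If $\theta^T\Sigma_x\theta\le1$, Markov's inequality gives $\mathbb P(|\theta^Tx|\le2)\ge3/4$. Otherwise (4) gives $\mathbb EA''(\theta^Tx)\ge\rho$. In both cases $\mathbb EA''(\theta^Tx)\ge\rho_*$, so $\|\theta\|^2\le\gamma/(2\rho_*)$ on $\mathcal W_\gamma\cap\Theta$. Apply (8). ∎

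### A.2. Consequences of Regularity

**From now on $h=1$.** This loses nothing: replace $x,\theta,\beta,E$ by $hx,\theta/h,h\beta,E(\cdot/h)$. Predictions and $\Lambda$ are unchanged, $\tau$ becomes $h^2\tau$, and the constraint defining $\mathcal W_\gamma$ becomes

$$
\|\theta\|^2\,\mathbb EA''(\theta^Tx)\le G.
$$

**Lemma A.1.** *Let $x$ be $(m,1)$-regular and let $g\in C^1$ be $L$-Lipschitz. Let $\mu$, $F$ and $c$ be the law, the distribution function and a median of $g=g(x)$. Put $H=\min\{F,1-F\}$, and let $p\ge1$ be an integer.*

*(i) For every Borel $\chi\ge0$,*
$$\int\chi(s)H(s)\,ds\le\mathbb E\big[\chi(g)\|\Pi\nabla g\|\big]\le L\int\chi\,d\mu .$$

*(ii) $\mathbb E|g-c|^p\le pL\,\mathbb E|g-c|^{p-1}$ and $\operatorname{Var}g\le4\,\mathbb E\|\Pi\nabla g\|^2$.*

*(iii) If $\Phi:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $L$-Lipschitz, and $w=\Phi(x)-\mathbb E\Phi(x)$, then*
$$\mathbb E\|w\|^2\le4L^2m,\qquad(\mathbb E\|w\|^p)^{1/p}\le L(3\sqrt m+p).$$

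*(iv) If $\mathbb Eg=0$, then $\mathbb EB_A(g)\le L^2\,\mathbb EA''(g)$.*

*Proof.* (i) First let $\chi$ be continuous with compact support, and let $X'=\chi$. Then $X(c)$ is a median of $X(g)$, and Fubini's theorem gives $\mathbb E|X(g)-X(c)|=\int\chi H$. Apply (3) to $X\circ g$. This is an inequality between two Radon measures, so it extends to Borel $\chi\ge0$.

(ii) Take $\chi(s)=p|s-c|^{p-1}$, for which $\int\chi H=\mathbb E|g-c|^p$. This gives the first claim, and all moments are finite by induction. For $p=2$ we also get $\mathbb E(g-c)^2\le2\mathbb E[|g-c|\,\|\Pi\nabla g\|]$. Cauchy–Schwarz gives the second claim.

(iii) Summing the variance bound over the coordinates of $\Phi$ gives
$$\mathbb E\|w\|^2\le4\,\mathbb E\|\Pi\,D\Phi^T\|_F^2\le4L^2m.$$
For $a>0$, the function $g=(\|w\|^2+a^2)^{1/2}$ is $C^1$ and $L$-Lipschitz. Its median is at most $3L\sqrt m+a$ by Markov's inequality, and $\mathbb E|g-c|^p\le p!L^p$ by (ii). Let $a\to0$.

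(iv) Put $\Psi(s)=\min\{\mathbb E(g-s)_+,\mathbb E(s-g)_+\}$. If $F(s)\ge1/2$, then (i) gives
$$LH(s)=L\mu(s,\infty)\ge\int_s^\infty(1-F)=\mathbb E(g-s)_+.$$
If $F(s)<1/2$, it gives $LH(s)\ge\int_{-\infty}^sF=\mathbb E(s-g)_+$. Hence $\Psi\le LH$.

Because $\mathbb Eg=0$, we have $\Psi(s)=\mathbb E(g-s)_+$ for $s\ge0$ and $\Psi(s)=\mathbb E(s-g)_+$ for $s\le0$. Taylor's formula with integral remainder and a second use of (i) give
$$\mathbb EB_A(g)=\int A''\Psi\le L\int A''H\le L^2\,\mathbb EA''(g).\qquad∎$$

### A.3. Proof of Theorem 4.2

Let $\theta\in\mathcal W_\gamma$ be nonzero, and put $t=\|\theta\|$ and $f=\theta^Tx$.

(a) Lemma A.1(iv) gives $\mathbb EB_A(f)\le G$. So $B_A(f)\le2G$ with probability at least $1/2$, and $\mathbb EA''(f)\ge\rho_A(G)$. If $A''$ is convex, Jensen's inequality gives $\mathbb EA''(f)\ge A''(0)$ directly. Thus $t^2\le G/\rho_A(G)$, or $t^2\le G/A''(0)$ respectively. Lemma A.1(iii) gives $\operatorname{tr}\Sigma_x\le4m$, and (8) finishes the proof.

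(b) Let $\omega=\mathbb P(|f|\le1)$. Both $\mathbb P(f>1)$ and $\mathbb P(f<-1)$ are at least $\alpha-\omega$, so $H\ge\alpha-\omega$ on $[-1,1]$. Lemma A.1(i) gives $t\omega\ge2(\alpha-\omega)$, that is, $\omega\ge2\alpha/(t+2)$. The constraint then yields $2t^2\le Q(t+2)$, so $t\le Q/2+\sqrt Q$.

If $\mathbb Ex\ne0$, let $u=\mathbb Ex/\|\mathbb Ex\|$. Chebyshev's inequality and Lemma A.1(ii) give $\alpha\le\mathbb P(u^Tx\le0)\le4/\|\mathbb Ex\|^2$. Therefore $\operatorname{tr}\Sigma_x\le4(m+1/\alpha)$. Apply (8). ∎

### A.4. Proof of Theorem 4.3

For the logistic link, $A''$ is an even probability density that decreases in $|s|$, and

$$
\tfrac14e^{-|s|}\le A''(s)\le e^{-|s|},\qquad A''=\tfrac14e^{-2B_A},\qquad A''(1)\ge\tfrac16 .
$$

The next lemma bounds the radius of $\mathcal W_\gamma$. It also shows that a nearly longest parameter is almost tangent to the data on an event of controlled probability.

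**Lemma A.2.** *Let $x$ be centered and $(m,1)$-regular, and let $G\ge1$. Let $\theta=tu\in\mathcal W_\gamma$, with $\|u\|=1$ and $t\ge30G^2$. There is an event $\Omega_\theta$ with $\mathbb P(\Omega_\theta)\ge1/t$ such that, for $\kappa=\mathbb E[\|\Pi u\|\mid\Omega_\theta]$,*

$$
t^2\le Ce^G,\qquad t^2(1-\kappa)\le Ce^G/G,\qquad\theta^T\Sigma_x\theta\le48\,tG .
$$

*Proof.* Put $f=\theta^Tx$, and use $\mu,F,H,c$ as in Lemma A.1 for $f$. Replacing $\theta$ by $-\theta$ if needed, assume $q=\mathbb P(f>0)\le1/2$. Set $\Omega_\theta=\{f>0\}$ and $M=\mathbb Ef_+=\mathbb Ef_-$.

*Step 1: rough estimates.* Jensen's inequality gives $G\ge t^2e^{-2M}/4$. Since $t\ge30G^2$, this forces $M>1$. Lemma A.1(i) with $\chi=1_{(0,\infty)}$ gives $M\le\kappa tq$. With $\chi=1_{(0,1]}$ it gives $\mathbb P(f>1)\le t\,\mathbb P(0<f\le1)$. The constraint gives $\mathbb P(0<f\le1)\le6G/t^2$, so $q\le6(1+t)G/t^2$. Altogether,

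$$
1<M\le\kappa tq\le tq\le12G.\tag{9}
$$

In particular $q\ge1/t$. By Lemma A.1(ii),
$$\mathbb Ef^2\le\mathbb E(f-c)^2\le2t\,\mathbb E|f-c|\le2t\,\mathbb E|f|=4tM\le48tG.$$

*Step 2: the mass forced to cross zero.* Define $\mu_0(ds)=t^{-1}H(s)1_{\{|s|\le G\}}\,ds$. By Lemma A.1(i), $\mu_0\le\mu$. Since $H(0)=q$,

$$
H(s)\ge q-\mathbb P(|f|\le|s|)\ge q-\frac G{t^2A''(s)}.
$$

Using (9) and $24Ge^{-G}\le9$, we obtain

$$
t^2\int A''\,d\mu_0\ge tq(1-2e^{-G})-\frac{2G^2}t\ge tq-10.\tag{10}
$$

*Step 3: the remaining mass.* Let $\mu_1$ be the restriction of $\mu-\mu_0$ to $(-\infty,0]$. Its total mass satisfies
$$\omega\ge1-q-G/t\ge1-13G/t\ge1-1/(2G).$$
Hence $\omega\ge1/2$ and $M/\omega\le M(1+1/G)\le M+12$. As $\int|s|\,d\mu_1\le M$, Jensen's inequality gives

$$
\int A''\,d\mu_1\ge\frac\omega4e^{-M/\omega}\ge\frac18e^{-M-12}.\tag{11}
$$

*Step 4: conclusion.* We have $\mu_0+\mu_1\le\mu$. Put $\Delta=G+10-tq$. The constraint, (10) and (11) give $\Delta>0$ and $t^2\le C\Delta e^M$. Let $\kappa'=\max\{\kappa,1/2\}$. By (9),
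$$M\le\kappa'(G+10-\Delta)\le\kappa'G+10-\Delta/2.$$
Since $\Delta e^{-\Delta/2}\le1$, it follows that $t^2\le Ce^{\kappa'G}\le Ce^G$. Finally, $1-\kappa\le2(1-\kappa')$ and $(1-\kappa')e^{-(1-\kappa')G}\le1/G$, which give the middle claim. ∎

**Upper bounds.** If $G\le1$, Jensen's inequality and Lemma A.1(iv) give $\mathbb EA''(\theta^Tx)\ge e^{-2G}/4$ on $\mathcal W_\gamma$. So $\|\theta\|^2\le4e^2G$, and (8) proves the upper bound in (5). Together with Lemma A.2 and $G^4\le Ce^G$, this also shows that

$$
\sup_{\theta\in\mathcal W_\gamma}\|\theta\|^2\le C(e^G-1)\quad\text{for all }G>0.\tag{12}
$$

By (8), this gives the bound stated for every $k$. The symmetric upper bound is Thm. 4.2(b).

Now let $G\ge1$ and $k\ge e^G/(1+G)$. Parameters with $\|\theta\|\le30G^2$ contribute at most $60G^2\sqrt m$ to $\mathbb E\sup_\theta\theta^TS$. For the others, put $\eta=e^{-3G/8}$. Let $P$ project onto the eigenspaces of $\Sigma_x$ with eigenvalue at most $\eta$, and write $S_2=PS$ and $S_1=S-S_2$.

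At most $4m/\eta$ eigenvalues exceed $\eta$, so $\mathbb E\|(\Sigma_x^\dagger)^{1/2}S_1\|^2\le4m/\eta$. By Lemma A.2,

$$
\mathbb E\sup_\theta\theta^TS_1\le\sup_\theta\sqrt{\theta^T\Sigma_x\theta}\,\sqrt{4m/\eta}\le C\sqrt{Gm}\,e^{7G/16}.
$$

For $S_2$, let $\mathbb E'$ average over a copy of $(x,\Pi)$ independent of $S$. Note that
$$\|(I-\Pi^2)u\|^2\le1-\|\Pi u\|^2\le2(1-\|\Pi u\|).$$
Hölder's inequality and $\mathbb P(\Omega_\theta)\ge1/t$ give

$$
\begin{aligned}
\theta^TS_2&=\mathbb E'[\theta^T(I-\Pi^2)S_2\mid\Omega_\theta]+\mathbb E'[\theta^T\Pi^2S_2\mid\Omega_\theta]\\
&\le t\sqrt{2(1-\kappa)}\,\|S\|+t^{5/4}(\mathbb E'\|\Pi S_2\|^4)^{1/4}\\
&\le C\sqrt{e^G/G}\,\|S\|+Ce^{5G/8}(\mathbb E'\|\Pi S_2\|^4)^{1/4}.
\end{aligned}
$$

The last line does not depend on $\theta$. For fixed $\Pi$, the vectors $V_i=\Pi Px_i$ satisfy $\mathbb E\|V_i\|^2\le\eta\operatorname{tr}\Pi^2\le\eta m$. Also $\mathbb E\|V_i\|^4\le Cm^2$ by Lemma A.1(iii). Expanding the fourth power of their signed sum gives

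$$
\mathbb E\|\Pi S_2\|^4\le3\eta^2m^2+Cm^2/k\le C\eta^2m^2,
$$

because $1/k\le(1+G)e^{-G}\le C\eta^2$. Collecting the terms,

$$
\sqrt k\operatorname{Rad}(\mathcal W_\gamma)\le C\sqrt m\Big(G^2+\sqrt G\,e^{7G/16}+\sqrt{e^G/G}\Big)\le C\sqrt{me^G/G}.
$$

This is the upper bound in (5) for $G\ge1$.

**Gaussian lower bound.** Let $x\sim\mathcal N(0,\frac2\pi I_m)$, which is $(m,1)$-regular by Section 5. If $\|\theta\|=t$, the density of $\theta^Tx$ is at most $1/(2t)$. Hence $t^2\mathbb EA''(\theta^Tx)\le\min\{t^2/4,t/2\}$, and $\mathcal W_\gamma$ contains the ball of radius $\sqrt G+G$. Since $\mathbb E\|S\|\asymp\sqrt m$, this proves the symmetric lower bound. It also proves the lower bound in (5) for $G\le8$.

**Exponential lower bound.** Let $G\ge8$, and set

$$
M=G-3,\qquad t=e^{M/2},\qquad q=M/t\le\tfrac12,\qquad N=\lfloor e^M/(M+2)\rfloor .
$$

Then $N\asymp e^G/G$ and $N\le k$. Let $Y_1,\dots,Y_m$ be independent and uniform on the star $\bigcup_{j\le N}[-1,1]e_j\subset\mathbb R^N$. Put $w=(Y_1,\dots,Y_m)/10$. Independently, let $T=0$ with probability $1-q$, and let $T$ be standard exponential otherwise. The vector $x=(T-q,w)\in\mathbb R^{1+mN}$ is centered.

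*Regularity.* Integrating along each leg of the star gives $\mathbb E|g(Y_1)-g(0)|\le\mathbb E|g'(Y_1)|$ for Lipschitz $g$. So the star has Cheeger constant at least one.

We use Theorem 1.1 of Bobkov and Houdré (1997). It says that an $\ell_2$-power of a separable metric probability space has Cheeger constant at least $1/(2\sqrt6)$ times that of the factor, provided $|\nabla g|^2=\sum_j|\nabla_jg|^2$ almost everywhere for Lipschitz $g$. The proviso holds here by Rademacher's theorem on each cube of the product.

Let $\Pi_w$ be the rank-$m$ tangent projector of this product, and write a test function as $g(T,w)$. Since $2\sqrt6/10\le1-q$,

$$
\inf_c\mathbb E|g(0,w)-c|\le\mathbb E\big[\|\Pi_w\nabla g\|1_{\{T=0\}}\big].
$$

Moreover,

$$
\mathbb E|g(T,w)-g(0,w)|\le\mathbb E\int_0^\infty|\partial_1g(s,w)|\,qe^{-s}\,ds=\mathbb E\big[|\partial_1g|1_{\{T>0\}}\big].
$$

Adding these shows that $x$ is $(m,1)$-regular. We take $\Pi=\Pi_w$ on $\{T=0\}$, and the projector onto the first coordinate otherwise.

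*Feasible parameters.* Let $\theta=(t,v)$ with $v\in\{\pm m^{-1/2}\}^{mN}$. Then $\|\theta\|^2=e^M+N$ and $\theta^Tx=tT-M+v^Tw$.

The variable $v^Tw$ is a sum of $m$ independent symmetric terms bounded by $1/(10\sqrt m)$, so $\mathbb Ee^{v^Tw}\le2$. Given $w$ and $T>0$, the density of $\theta^Tx$ is at most $1/t$. Therefore

$$
\|\theta\|^2\,\mathbb EA''(\theta^Tx)\le(e^M+N)\Big(2e^{-M}+\frac qt\Big)=(e^M+N)(M+2)e^{-M}\le M+3=G.
$$

*Complexity.* Each of the last $mN$ coordinates $S^{(j)}$ of $S$ has second moment $\varsigma^2=1/(300N)$. Its fourth moment is at most $(3+\frac{9N}{5k})\varsigma^4\le5\varsigma^4$. By Hölder's inequality, $\mathbb E|S^{(j)}|\ge\varsigma/\sqrt5$. The first coordinate has mean zero, so maximizing over $v$ gives

$$
\sqrt k\operatorname{Rad}(\mathcal W_\gamma)\ge\frac{mN}{\sqrt m}\cdot\frac{\varsigma}{\sqrt5}=\sqrt{\frac{mN}{1500}} .
$$

This completes the proof of Theorem 4.3. ∎

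### A.5. Proof of Corollary 4.4

Let $\mathbb E_k$ denote the sample average. We use symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Thm. 4.12). The latter says that 1-Lipschitz maps vanishing at zero, applied coordinatewise, increase $\mathbb E\sup_a|\sum_i\xi_ia_i|$ by a factor of at most two. All classes below are continuously parametrized, so their suprema can be taken over countable subsets.

**Lemma A.3.** *Let $w$ and $L$ be as in Lemma A.1(iii). Let $\mathcal F$ be a class in which each $\phi$ satisfies $|\phi(x,y)|\le|u^Tw|$ for some $\|u\|\le1$. Put $Z=\sup_{\mathcal F}|\mathbb E_k\phi-\mathbb E\phi|$. For integers $p\ge2$ with $p^3\le k$,*

$$
\|Z\|_{L^p}\le C\Big(\mathbb EZ+L\sqrt{(m+p)/k}\Big).
$$

*Proof.* Proposition 3.1 of Giné, Latała and Zinn (2000) states that

$$
\|Z\|_{L^p}\le C\Big(\mathbb EZ+\sqrt{\tfrac pk\sup\nolimits_{\mathcal F}\operatorname{Var}\phi}+\tfrac pk\big\|\max\nolimits_i\sup\nolimits_{\mathcal F}|\phi(x_i,y_i)-\mathbb E\phi|\big\|_{L^p}\Big).
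$$

The variances are at most $4L^2$ by Lemma A.1(ii). Lemma A.1(iii), with exponent $p+\lceil\log k\rceil$, bounds the last norm by $CL(\sqrt m+p+\log k)$. When $p^3\le k$, we have $p(\sqrt m+p+\log k)/k\le C\sqrt{(m+p)/k}$. ∎

To prove the corollary, let $r=\sup_{\mathcal W_\gamma}\|\theta\|$. Apply the lemma with $w=x$ to the functions
$$\phi=\frac{\ell(\theta^Tx,y)-A(0)}{L_\ell r},\qquad\|\theta\|\le r.$$
Symmetrization and contraction give $\mathbb EZ\le8\sqrt{m/k}$. Take $p=p_\delta$ and use $\mathbb P(Z>e\|Z\|_{L^p})\le e^{-p}$. The required bounds on $r$ are in Section A.3 and (12). ∎

### A.6. Proof of Theorem 4.5

Put $\bar y=2y-1$, so that $\ell(s,y)=A(-\bar ys)\ge(-\bar ys)_+$. For a fixed noise sequence $\varepsilon$, write $x^K=\Phi_\varepsilon(x)$. The map $\Phi_\varepsilon$ is $C^1$ and $\Lambda$-Lipschitz. We first show that the augmented risk controls the weight norm.

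**Lemma A.4.** *Every $f(x)=\theta^Tx+b$ satisfies*
$$\Lambda\|\theta\|\le C\pi_0^{-1}(1+\Lambda^2/\tau)\,\mathcal L^{\rm aug}(f).$$

*Proof.* Assume $\theta\ne0$. Put $u=\theta/\|\theta\|$ and $J=\min\{K,1+\lfloor1/(2\lambda\beta^2)\rfloor\}$, so that $J\beta^2\ge\tau$. Define

$$
\zeta=J^{-1/2}\sum_{j=K-J}^{K-1}u^T\varepsilon_j .
$$

Let $\varepsilon'_j=\varepsilon_j-J^{-1/2}\zeta u$ for these $J$ indices, and $\varepsilon_j'=\varepsilon_j$ otherwise. Then $\zeta$ is standard normal and independent of $(\varepsilon',x,y)$.

Fix $\varepsilon'$ and write $g(x,\zeta)=f(x^K)/\|\theta\|$. For $j\ge K-J$ we have $\partial x^K/\partial\varepsilon_j=\beta D_j$, where $D_j$ is a product of at most $J-1$ matrices $I-\frac{\beta^2}2\nabla^2E$. Thus $\|D_j-I\|_{\rm op}\le e^{1/4}-1<1/2$, and

$$
\partial_\zeta g=\frac\beta{\sqrt J}\sum_{j=K-J}^{K-1}u^TD_ju\ge r:=\frac{\sqrt\tau}2 .
$$

The function $g_0=g(\cdot,0)$ is $\Lambda$-Lipschitz. Let $\omega=\mathbb P(\bar yg_0(x)\le r)$. Both $\mathbb P(g_0>r)$ and $\mathbb P(g_0<-r)$ are at least $\pi_0-\omega$. With $\nu=\sqrt\tau/\Lambda$, Lemma A.1(i) gives

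$$
\omega\ge\mathbb P(|g_0|\le r)\ge\nu(\pi_0-\omega),\qquad\text{so}\qquad\omega\ge\frac{\pi_0\nu}{1+\nu}.
$$

If $\bar yg_0\le r$ and $\bar y\zeta\le-2$, then $\bar yg\le-r$ and the loss is at least $r\|\theta\|$. Averaging over $\varepsilon'$ gives

$$
\mathcal L^{\rm aug}(f)\ge\tfrac12\,\mathbb P(\zeta\le-2)\,\Lambda\|\theta\|\,\frac{\pi_0\nu^2}{1+\nu}.
$$

Since $(1+\nu)/\nu^2\le2(1+\nu^{-2})$, the claim follows. ∎

The next estimate handles unrestricted intercepts.

**Lemma A.5.** *Let $\Phi,w,L$ be as in Lemma A.1(iii). Let $Z(\Phi)$ be the supremum of $|\mathbb E_k\phi-\mathbb E\phi|$ over*

$$
\phi=1_{\{\bar y=a\}}\big[(u^Tw+c)_+-c_+\big],\qquad a=\pm1,\quad\|u\|\le1,\quad c\in\mathbb R .
$$

*For integers $p\ge2$ with $p^3\le k$, we have $\|Z(\Phi)\|_{L^p}\le CL\sqrt{(m+p)/k}$.*

*Proof.* Fix $a$ and the sample. Put $v_i=1_{\{\bar y_i=a\}}w_i$, $n_i=\|v_i\|$ and $V^2=\sum_in_i^2$.

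The function $(s+c)_+-c_+$ equals $(s-|c|)_+$ for $c\le0$, and $s+(-s-c)_+$ for $c>0$. For $c\ge0$ we also have $(u^Tv_i-c)_+=(u^Tv_i-\min\{c,n_i\})_+$. Contraction therefore gives

$$
\mathbb E_\xi\sup_{u,c}\Big|\sum_i\xi_i\phi(x_i,y_i)\Big|\le V+2\Big(V+\mathbb E_\xi\sup_{c\ge0}\Big|\sum_i\xi_i\min\{c,n_i\}\Big|\Big).
$$

Discard the zero $n_i$ and sort the rest increasingly. The weights $\min\{1,c/n_i\}$ are then nonincreasing and lie in $[0,1]$. By Abel summation, the last supremum is at most $\max_j|\sum_{i\le j}\xi_in_i|$. Its mean is at most $2V$ by Doob's inequality.

The display is thus at most $7V$. Symmetrization and Lemma A.1(iii) give $\mathbb EZ(\Phi)\le CL\sqrt{m/k}$. Apply Lemma A.3. ∎

*Proof of the theorem.* Let $\Phi$ be $C^1$ and $\Lambda$-Lipschitz. Put $w=\Phi(x)-\mathbb E\Phi(x)$, $b'=f(\mathbb E\Phi(x))$, and
$$\ell_\Phi=\ell(f(\Phi(x)),y)=A(-\bar y(\theta^Tw+b')).$$

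We have $A(s)=\mathbb E(s+U)_+$ for a standard logistic variable $U$. So, on each label, $\ell_\Phi-A(-\bar yb')$ is $\|\theta\|$ times an average of functions from Lemma A.5. Let $\Delta=|\mathbb E_ky-\mathbb Ey|$. Since $A(b')-A(-b')=b'$,

$$
|\mathbb E_k\ell_\Phi-\mathbb E\ell_\Phi|\le2\|\theta\|Z(\Phi)+|b'|\Delta .
$$

As $A$ is 1-Lipschitz, Lemma A.1(ii) gives $\pi_0|b'|\le\mathbb EA(-\bar yb')\le\mathbb E\ell_\Phi+2\Lambda\|\theta\|$. Hence, for all $f$ simultaneously,

$$
|\mathbb E_k\ell_\Phi-\mathbb E\ell_\Phi|\le2\|\theta\|Z(\Phi)+\frac\Delta{\pi_0}\big(\mathbb E\ell_\Phi+2\Lambda\|\theta\|\big).\tag{13}
$$

By linearity of expectation, $\mathcal L^{\rm aug}(f,\mathcal D)$ is unchanged if all samples share one noise sequence. That is, $\mathcal L^{\rm aug}(f,\mathcal D)=\mathbb E_\varepsilon\mathbb E_k\ell_{\Phi_\varepsilon}$.

Put $\bar Z=\mathbb E_\varepsilon Z(\Phi_\varepsilon)$, $p=p_\delta$ and $e_k=\sqrt{(m+p)/k}$. Minkowski's inequality and Lemma A.5 give $\|\bar Z\|_{L^p}\le C\Lambda e_k$. By the Markov and Hoeffding inequalities, the bounds

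$$
\bar Z\le C\Lambda e_k,\qquad Z(\mathrm{id})\le Ce_k,\qquad\Delta\le e_k
$$

hold together except with probability $2e^{-p}+2e^{-2p}\le\delta$.

On this event, average (13) over $\Phi_\varepsilon$ to obtain

$$
|\mathcal L^{\rm aug}(f,\mathcal D)-\mathcal L^{\rm aug}(f)|\le C\pi_0^{-1}e_k\big(\mathcal L^{\rm aug}(f)+\Lambda\|\theta\|\big).
$$

Lemma A.4 turns this into (6). Taking $\Phi=\mathrm{id}$ in (13) gives, in the same way,

$$
\mathcal L(f)-\mathcal L^{\rm std}(f,\mathcal D)\le\epsilon\big(\mathcal L(f)+\mathcal L^{\rm aug}(f)\big).
$$

If $\epsilon\le1/2$, then (6) gives $\mathcal L^{\rm aug}(f)\le2\mathcal L^{\rm aug}(f,\mathcal D)$. Rearranging,
$$\mathcal L(f)\le(1+2\epsilon)\mathcal L^{\rm std}(f,\mathcal D)+4\epsilon\,\mathcal L^{\rm aug}(f,\mathcal D),$$
which implies (7). ∎
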